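\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Everywhere H\"older continuity by radial comparison]{Everywhere H\"older continuity for a class of nonconvex vectorial problems by radial comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Granucci's theorem that the local minimizers of
\[
J(u,\Omega)=\int_\Omega \sum_{i=1}^m|\nabla u^i|^p+G(x,u,\nabla u)\,dx,
\qquad \Omega\subset\mathbb R^n,\quad 1<p<n,
\]
are locally H\"older continuous when $G$ satisfies a weighted H\"older condition, with no convexity or structure assumption. One explicit competitor yields a linear differential inequality for the energy, and Morrey's lemma concludes. Neither De Giorgi's theorem nor any other regularity theorem for equations or minimizers is used.
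\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb R^n$ be open, $n\ge2$, $m\ge1$, $1<p<n$ and $p^*=\frac{np}{n-p}$. This note concerns the functional
\begin{equation}\label{J}
J(u,\Omega)=\int_\Omega \sum_{i=1}^m|\nabla u^i(x)|^p+G(x,u(x),\nabla u(x))\,dx .
\end{equation}
A map $u\in W^{1,p}_{loc}(\Omega,\mathbb R^m)$ is a \emph{local minimizer} if, for every ball $B\Subset\Omega$, the value $J(u,B)$ is finite and $J(u,B)\le J(v,B)$ for all $v\in u+W^{1,p}_0(B,\mathbb R^m)$. The assumption on the density is hypothesis H.1.1 of \cite{Gr}:

\begin{description}
\item[H.1] The Carath\'eodory function $G:\Omega\times\mathbb R^m\times\mathbb R^{n\times m}\to\mathbb R$ satisfies, for a.e.\ $x$ and all $s_1,s_2,\xi_1,\xi_2$,
\begin{align*}
|G(x,s_1,\xi_1)-G(x,s_2,\xi_2)|
&\le a(x)|s_1-s_2|^\alpha(|\xi_1|+|\xi_2|+1)^{q_1}\\
&\quad+b(x)(|s_1|+|s_2|+1)^{q_2}|\xi_1-\xi_2|^\beta .
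\end{align*}
Here $q_1,q_2<p$, $0<\alpha<\min\{1,p-q_1\}$ and $0<\beta<\min\{1,p-q_2\}$. The weights $a\in L^{\sigma_1}_{loc}(\Omega)$ and $b\in L^{\sigma_2}_{loc}(\Omega)$ are nonnegative, with
$\sigma_1>\frac{pp^*}{(p^*-\alpha)p-q_1p^*}$, $\sigma_2>\frac{pp^*}{(p-\beta)p^*-q_2p}$ and
\[
\theta_1:=\frac{q_1}{p}+\frac{\alpha}{p^*}+\frac1{\sigma_1}<\frac pn,
\qquad
\theta_2:=\frac{\beta}{p}+\frac{q_2}{p^*}+\frac1{\sigma_2}<\frac pn .
\]
\end{description}

In particular $\sigma_1,\sigma_2>0$. We put $\theta=\max\{\theta_1,\theta_2,0\}<p/n$, and we denote by $\delta_0=\delta_0(n,p)\in(0,1)$ the constant of Lemma~\ref{ext} below. Our aim is a new proof of Granucci's result \cite[Theorem 1]{Gr}, which we state together with the range of exponents that the proof provides.

\begin{theorem}\label{main}
Assume H.1 and let $u$ be a local minimizer of \eqref{J}. Then $u\in C^{0,\delta}_{loc}(\Omega,\mathbb R^m)$ whenever
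\begin{equation}\label{delta}
0<\delta<\min\Big\{\delta_0,\;1-\frac{n\theta}{p}\Big\}.
\end{equation}
\end{theorem}

Theorem~\ref{main} follows at once from a decay estimate for the energy.

\begin{theorem}\label{decay}
Assume H.1, let $u$ be a local minimizer of \eqref{J} and let $\delta$ satisfy \eqref{delta}. For every ball $B_{2R}(y)\Subset\Omega$ there is a constant $C$ such that
\[
\int_{B_r(x_0)}|\nabla u|^p\,dx\le C\,r^{n-p+p\delta}
\qquad\text{for all }x_0\in B_R(y),\ 0<r\le R .
\]
\end{theorem}

Vectorial minimizers can be discontinuous \cite{DG68}, so everywhere regularity requires some special feature of the density, such as the radial form considered by Uhlenbeck \cite{U}. Cupini, Focardi, Leonetti and Mascolo \cite{CFLM} proved H\"older continuity for densities
\[
\sum_{i=1}^m F_i(x,\nabla u^i)+G(x,\nabla u),
\]
where the $F_i$ have $p$-growth and $G$ is a rank-one convex or polyconvex term of lower order. Granucci allowed dependence on $u$ in \cite{Gr1}, and replaced convexity by a condition on the form of $G$ in \cite{Gr2} and by H.1 in \cite{Gr}. All these proofs have two stages. The first establishes Caccioppoli inequalities on the level sets of each component. The second invokes the theorem that functions in a De Giorgi class are bounded and H\"older continuous \cite{DG57,GG}; see \cite{KL} for a short proof of the continuity.

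The present proof needs neither stage. A pointwise bound (Lemma~\ref{growth}) shows that $u$ minimizes $\sum_i\int_{B_r}|\nabla u^i|^p$ up to an error $Cr^{n(1-\theta)}$. We then compare $u$ with a homogeneous extension, of small positive degree, of its values on $\partial B_r$. There are no level sets, cut-off functions or iterations, and boundedness does not have to be proved first. The only results quoted are the inequalities of Poincar\'e, Sobolev and Morrey, which concern arbitrary Sobolev functions. Even the continuity of $p$-harmonic functions is obtained as the case $G=0$, and is not an input.

The comparison scheme is not new. Deriving energy decay from an extension inequality goes back to Morrey's work in the plane \cite{M}. In higher dimensions, improving on the constant $1/(n-p)$ given by the extension of degree zero is the basis of Almgren's H\"older estimate for multiple-valued minimizers with $p=2$; see De Lellis and Spadaro \cite[Section 3.3]{DS}. Goblet and Zhu \cite{GZ} applied the scheme to almost minimizers. The work closest in method to ours is that of Bouafia, De Pauw and Wang \cite{BDW}, on multiple-valued almost minimizers of the $p$-energy. Lemma~\ref{ext} is a single-valued form of the radial comparison used in that theory, and we prove it in full. Our contribution is to reduce the problem \eqref{J}, under H.1, to this elementary scheme.

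\section{Preliminary results}

We write $S$ for the unit sphere of $\mathbb R^n$ and $\nabla_S$ for the tangential gradient. Integrals over spheres are taken with respect to surface measure. Balls written $B_r$, $B_R$ have a common centre.

\subsection{Lemmata}

\begin{lemma}[Poincar\'e inequality]\label{poin}
There is $P=P(n,p)$ such that $\|f\|_{L^p(S)}\le P\|\nabla_Sf\|_{L^p(S)}$ for every smooth $f$ on $S$ with mean value zero.
\end{lemma}

This is the usual Poincar\'e inequality \cite[Section 5.8.1]{E} on the connected annulus $\{1<|x|<2\}$, applied to $f(x/|x|)$.

For a scalar function $f\in W^{1,p}(B_r)$ put
\[
M(f,r)=\inf\Big\{\int_{B_r}|\nabla v|^p\,dx:\ v\in f+W^{1,p}_0(B_r)\Big\}.
\]

\begin{lemma}[Radial comparison]\label{ext}
There is $\delta_0=\delta_0(n,p)\in(0,1)$ such that every $f\in W^{1,p}(B_R)$ satisfies
\begin{equation}\label{extineq}
(n-p+p\delta_0)\,M(f,r)\le r\int_{\partial B_r}|\nabla f|^p
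\qquad\text{for a.e. }r\in(0,R).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $f$ is smooth. After translating, rescaling and subtracting a constant, we may assume that $\partial B_r=S$ and $\int_Sf=0$. For $0<\gamma<1$ define
\[
v(t\omega)=t^\gamma f(\omega),\qquad 0\le t\le1,\quad \omega\in S .
\]
This function is continuous, equals $f$ on $S$, and is smooth away from the origin, with $|\nabla v|^2=t^{2\gamma-2}(\gamma^2f^2+|\nabla_Sf|^2)$. Since $p<n$, it belongs to $f+W^{1,p}_0(B_1)$, and
\[
\int_{B_1}|\nabla v|^p\,dx=\frac{I}{n-p+p\gamma},
\qquad I=\int_S\big(\gamma^2f^2+|\nabla_Sf|^2\big)^{p/2}.
\]
Let $\tau=\min\{p,2\}$. The inequality $(X^2+Y^2)^{\tau/2}\le |X|^\tau+|Y|^\tau$, the triangle inequality in $L^{p/\tau}(S)$ and Lemma~\ref{poin} give
\[
I^{\tau/p}\le\gamma^\tau\|f\|_{L^p(S)}^\tau+\|\nabla_Sf\|_{L^p(S)}^\tau
\le(1+P^\tau\gamma^\tau)\|\nabla f\|_{L^p(S)}^\tau .
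\]
Hence $\Lambda(\gamma)M(f,1)\le\int_S|\nabla f|^p$, where
\[
\Lambda(\gamma)=\frac{n-p+p\gamma}{(1+P^\tau\gamma^\tau)^{p/\tau}}
=n-p+p\gamma+O(\gamma^\tau)\qquad\text{as }\gamma\to0 .
\]
Because $\tau>1$, we can fix $\gamma=\gamma(n,p)$ so small that $\Lambda(\gamma)>n-p$. Writing $\Lambda(\gamma)=n-p+p\delta_0$, we have $0<\delta_0\le\gamma<1$, and \eqref{extineq} holds for smooth $f$ and every $r$.

For general $f$, take smooth $f_k\to f$ in $W^{1,p}(B_R)$. The functions $r\mapsto\int_{\partial B_r}|\nabla f_k-\nabla f|^p$ tend to zero in $L^1(0,R)$, and thus a.e.\ along a subsequence. If $v$ is admissible for $M(f_k,r)$, then $v+f-f_k$ is admissible for $M(f,r)$, so
\[
M(f,r)^{1/p}\le M(f_k,r)^{1/p}+\|\nabla f-\nabla f_k\|_{L^p(B_R)} .
\]
Therefore \eqref{extineq} passes to the limit for a.e.\ $r$.
\end{proof}

From now on we take $\sigma_1,\sigma_2$ finite. An infinite exponent can be replaced by a large finite one, since the conditions on the exponents in H.1 and \eqref{delta} are strict. Then
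\[
g:=1+a^{\sigma_1}+b^{\sigma_2}\in L^1_{loc}(\Omega).
\]

\begin{lemma}[Pointwise bound]\label{growth}
Under H.1 there is a constant $C$ such that, for a.e.\ $x$ and all $s_1,s_2,\xi_1,\xi_2$,
\begin{equation}\label{pt}
|G(x,s_1,\xi_1)-G(x,s_2,\xi_2)|\le C\,w^\theta,
\end{equation}
where $w=g(x)+|s_1|^{p^*}+|s_2|^{p^*}+|\xi_1|^p+|\xi_2|^p$.
\end{lemma}

\begin{proof}
We have $w\ge1$, $a(x)\le w^{1/\sigma_1}$ and $b(x)\le w^{1/\sigma_2}$. Choose any $(s,\xi)$ with $|s|=w^{1/p^*}$ and $|\xi|=w^{1/p}$. For $j=1,2$,
\begin{align*}
|s_j-s|&\le2w^{1/p^*}, & w^{1/p^*}&\le|s_j|+|s|+1\le3w^{1/p^*},\\
|\xi_j-\xi|&\le2w^{1/p}, & w^{1/p}&\le|\xi_j|+|\xi|+1\le3w^{1/p}.
\end{align*}
Whatever the signs of $q_1$ and $q_2$, H.1 now gives
\[
|G(x,s_j,\xi_j)-G(x,s,\xi)|\le C(w^{\theta_1}+w^{\theta_2})\le 2Cw^\theta .
\]
Adding the inequalities for $j=1$ and $j=2$ proves \eqref{pt}.
\end{proof}

\subsection{Sobolev spaces}

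We use two classical facts; see \cite[Theorems 7.10 and 7.19]{GT}.

\begin{theorem}[Sobolev inequality]\label{sob}
For every ball $B$ and every $\varphi\in W^{1,p}_0(B)$ we have $\|\varphi\|_{L^{p^*}(B)}\le C(n,p)\|\nabla\varphi\|_{L^p(B)}$. In particular $W^{1,p}_{loc}(\Omega)\subset L^{p^*}_{loc}(\Omega)$.
\end{theorem}

\begin{theorem}[Morrey's lemma]\label{mor}
Let $B$ be a ball, $f\in W^{1,1}(B)$ and $0<\delta<1$. If there is $K$ such that $\int_{B_r(x_0)}|\nabla f|\,dx\le Kr^{n-1+\delta}$ for all balls $B_r(x_0)\subset B$, then $f$ has a representative in $C^{0,\delta}_{loc}(B)$.
\end{theorem}

\section{The proof of Theorem \ref{decay}}

Fix $x_0\in B_R(y)$. For $0<r\le R$ write $B_r=B_r(x_0)\subset B_{2R}(y)$ and
\[
D(v,r)=\sum_{i=1}^m\int_{B_r}|\nabla v^i|^p\,dx,\qquad E(r)=D(u,r).
\]
The quantity $D(v,r)$ is comparable to $\int_{B_r}|\nabla v|^p\,dx$, with constants depending only on $m$ and $p$. Below, $C$ may depend on the data, on $\delta$, on $R$ and on the integral of $g+|u|^{p^*}+|\nabla u|^p$ over $B_{2R}(y)$. It never depends on $x_0$, $r$ or $v$. Set
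\[
\lambda=n-p+p\delta,\qquad \mu=n(1-\theta).
\]
By \eqref{delta} we have $\lambda<n-p+p\delta_0$ and $\lambda<\mu$.

We claim that
\begin{equation}\label{almost}
E(r)\le D(v,r)+Cr^\mu\qquad\text{for all }v\in u+W^{1,p}_0(B_r,\mathbb R^m).
\end{equation}
There is nothing to prove unless $D(v,r)\le E(r)$. In that case $\|\nabla v\|_{L^p(B_r)}\le C$, and Theorem~\ref{sob}, applied to $v-u$, gives $\|v\|_{L^{p^*}(B_r)}\le C$. Thus the function
\[
w=g+|u|^{p^*}+|v|^{p^*}+|\nabla u|^p+|\nabla v|^p
\]
satisfies $\int_{B_r}w\,dx\le C$. By minimality, Lemma~\ref{growth} and H\"older's inequality,
\begin{align*}
E(r)-D(v,r)&\le\int_{B_r}\big[G(x,v,\nabla v)-G(x,u,\nabla u)\big]\,dx\\
&\le C\int_{B_r}w^\theta\,dx
\le C|B_r|^{1-\theta}\Big(\int_{B_r}w\,dx\Big)^{\theta}\le Cr^\mu ,
\end{align*}
which proves the claim.

The components of $v$ can be chosen independently, so taking the infimum in \eqref{almost} gives
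\[
E(r)\le\sum_{i=1}^mM(u^i,r)+Cr^\mu .
\]
The function $E$ is absolutely continuous, with $E'(r)=\sum_i\int_{\partial B_r}|\nabla u^i|^p$ a.e. Multiplying by $\lambda$ and applying Lemma~\ref{ext} to each $u^i$, we find
\[
\lambda E(r)\le rE'(r)+Cr^\mu,
\qquad\text{that is,}\qquad
\big(r^{-\lambda}E(r)\big)'\ge-Cr^{\mu-\lambda-1},
\]
for a.e.\ $r\in(0,R)$. Since $\mu>\lambda$, integration from $r$ to $R$ yields
\[
r^{-\lambda}E(r)\le R^{-\lambda}E(R)+\frac{C}{\mu-\lambda}R^{\mu-\lambda}.
\]
The right-hand side is bounded independently of $x_0$ and $r$, and Theorem~\ref{decay} follows. \qed

\section{Proof of Theorem \ref{main}}

Let $B_{2R}(y)\Subset\Omega$. For every ball $B_r(x_0)\subset B_R(y)$, H\"older's inequality and Theorem~\ref{decay} give
\[
\int_{B_r(x_0)}|\nabla u|\,dx\le C\,r^{n-\frac np}\,r^{\frac{n-p+p\delta}{p}}=C\,r^{n-1+\delta}.
\]
By Theorem~\ref{mor}, each component of $u$ belongs to $C^{0,\delta}_{loc}(B_R(y))$. As $y\in\Omega$ is arbitrary, $u\in C^{0,\delta}_{loc}(\Omega,\mathbb R^m)$. \qed

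\begin{remark}
Hypothesis H.1 entered only through \eqref{pt}. Both theorems therefore hold for every Carath\'eodory density with
\[
|G(x,s,\xi)-G(x,0,0)|\le C\big(g(x)+|s|^{p^*}+|\xi|^p\big)^\theta
\]
for some nonnegative $g\in L^1_{loc}(\Omega)$ and some $0\le\theta<p/n$. This also covers the main theorem of \cite{Gr2}. On the other hand, Lemma~\ref{ext} uses the exact form of the principal part of \eqref{J}, so the argument does not reach the general measurable densities $F_i$ of \cite{CFLM}.
\end{remark}

\end{document}
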